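# FINITELY MANY COILS DETERMINE A SATURATING MATERIAL LAW IN QUASILINEAR $\mathbf H(\mathbf{curl})$-ELLIPTIC MAGNETOSTATIC FIELD PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the reluctivity $\nu(x,|\mathbf B|)$ in three-dimensional quasilinear magnetostatics from currents and fluxes in a remote control region. The specimen lies in a compact set with connected complement. Its material is isotropic and merely measurable in space, depends on the squared field strength in a $C^3$ manner with decaying derivatives, and approaches saturation at the rate $1/|\mathbf H|$. We prove that there are 35 fixed current distributions, depending only on the geometry, with the following property. If they are driven with arbitrary amplitudes, then the fluxes linked with three of them determine the entire $B$-$H$ curve at almost every point. If the material is also Hölder continuous in space in the $L^1$-sense, which allows interfaces of finite perimeter, then amplitudes up to $R$ and data of accuracy $\varepsilon$ determine it up to an error $C(\varepsilon+1/R)^\beta$ with a small $\beta>0$. The proof saturates the specimen outside a thin needle. A hodograph transformation solves the nonlinear problem in the cross section of the needle and reduces the identification to Abel integral equations.

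**Key words.** quasilinear curl-curl problems, magnetic saturation, parameter identification, Calderón problem, finitely many sources, Hölder stability, hodograph transformation, optimal control

**AMS subject classifications.** 35R30, 35Q60, 35J62, 78A30

## 1. Introduction

A ferromagnetic material reacts strongly to a weak magnetic field, but its magnetization levels off when the field becomes large. The curve describing this behavior varies within a device, because devices combine several materials and because manufacturing alters them locally. The resulting model for the vector potential $\mathbf y$ of the induction $\mathbf B=\mathbf{curl}\,\mathbf y$ is

$$
\begin{cases}
\mathbf{curl}\,(\nu(x,|\mathbf{curl}\,\mathbf y|)\,\mathbf{curl}\,\mathbf y)=\mathbf u&\text{in }\Omega,\\
\operatorname{div}\mathbf y=0&\text{in }\Omega,\\
\mathbf y\times\mathbf n=0&\text{on }\partial\Omega.
\end{cases}\tag{1.1}
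$$

The current $\mathbf u$ is confined to a control region $\Omega_c$ and belongs to

$$
\mathbf U^{feas}=\{\mathbf u\in\mathbf L^2(\Omega_c):(\mathbf u,\nabla\psi)_{\mathbf L^2(\Omega_c)}=0\ \ \forall\psi\in H^1(\Omega_c)\}.
$$

Yousept [19] developed the optimal control theory of (1.1) for a given reluctivity $\nu$. To apply it to a device, one has to know $\nu$ as a function of both position and field strength. We ask whether this function can be found with the controls themselves. Two features of the setting in [19] turn out to be decisive: the reluctivity tends to its vacuum value in strong fields, and the control region is nonmagnetic.

A device has only finitely many coils. By a coil we mean a fixed current distribution in $\mathbf U^{feas}$, so the available currents form a finite-dimensional space $\mathbf U_0$. Three coils $\mathbf v_1,\mathbf v_2,\mathbf v_3\in\mathbf U_0$ also serve as sensors and record the linked fluxes

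$$
\Phi_\nu(\mathbf u)=\big((\mathbf y(\mathbf u),\mathbf v_i)_{\mathbf L^2(\Omega_c)}\big)_{i=1}^3 .
$$

The identification problem reads as follows:

$$
\text{given }\Phi_\nu:\mathbf U_0\to\mathbb R^3,\text{ find }\nu. \tag{IP}
$$

For linear materials, $\Phi_\nu$ is a finite matrix, and (IP) is hopeless. We show that saturation changes this. Under Assumptions 2.1 and 2.2 below, a suitable space $\mathbf U_0$ of dimension 35 gives uniqueness in (IP). The coils do not depend on the material or its contrast, and no spatial regularity, smallness, analyticity, or parametric form of $\nu$ is required. Under a weak a priori bound on the spatial oscillation, we also prove

$$
\int_\Omega\sup_{s\ge0}|\nu_1(x,s)s-\nu_2(x,s)s|\,dx\le C\Big(\sup_{\mathbf u\in\mathbf U_0,\ \|\mathbf u\|\le R}|\Phi_{\nu_1}(\mathbf u)-\Phi_{\nu_2}(\mathbf u)|+\frac1R\Big)^\beta. \tag{1.2}
$$

Thus the current amplitude and the measurement precision needed for a prescribed accuracy both grow only polynomially. Our exponent $\beta$ is very small, and we do not claim that the number 35 is minimal.

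The identification of a spatially constant $B$-$H$ curve from flux measurements was studied by Kaltenbacher, Kaltenbacher, and Reitzinger [7]. With spatial dependence, (IP) is a variant of Calderón's problem. In the linear case, the full infinite-dimensional data determine a smooth coefficient [16], with a stability that is logarithmic [2] and no better [11]. For bounded measurable coefficients in three dimensions, a counterexample to uniqueness is given in [13]. Finitely many measurements suffice if the unknown lies in a known finite-dimensional space [1].

For gradient-dependent conductivities, Cârstea et al. [4] proved uniqueness under spatial regularity and analyticity in the gradient. See [10, 18] for the plane and [20] for anisotropic equations with local data. Monotonicity methods locate nonlinear inclusions [14]. These results on space-dependent nonlinear laws use an infinite-dimensional family of sources. We know of no earlier result for an elliptic differential equation in which finitely many fixed sources and sensors determine an arbitrary function of position and field strength, nor of an estimate such as (1.2).

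The idea of localizing a measurement at a zero of a strong field comes from magnetic particle imaging; see [5, 17] and, for the mathematical theory, [8, 12]. There the magnetization curve is known and the field generated by the particles is neglected, so the problem is linear. Section 4 adapts this idea. In our main step the curve is unknown, and the self-field is as strong as the applied field in the region of interest. We resolve this interaction with Chaplygin's hodograph method from gas dynamics [3]. We also use Lax's duality proof of Runge approximation [9] and the classical reduction of generalized Abel equations to Volterra equations [6].

Section 2 lists the assumptions. In section 3, we construct the coils and state the main theorem. Section 4 recovers the saturation magnetization, and section 5 computes the signal of an unsaturated needle. Section 6 inverts this signal, completes the proof, and draws a consequence for optimal control.

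## 2. Preliminaries

We use units in which the vacuum reluctivity is one. For $\mathbf a\in\mathbb R^3$, let $\langle\mathbf a\rangle=1+|\mathbf a|$ and $\operatorname{dir}\mathbf a=\mathbf a/|\mathbf a|$, with $\operatorname{dir}0=0$. We write $x=(x',x_3)$ and identify $\mathbb R^2$ with $\mathbb C$ and with $\mathbb R^2\times\{0\}$. The $L^p$-norm is $\|\cdot\|_p$, and $1_E$ is the indicator function of $E$. When two materials are compared, $[\![f]\!]=f_1-f_2$.

*Assumption* 2.1. The set $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with connected boundary, and $\Omega_c$ is a Lipschitz domain with $\overline\Omega_c\subset\Omega$. There is a compact set $K\subset\Omega\setminus\overline\Omega_c$ such that $\Omega\setminus K$ is connected. The specimen lies in a nonempty open set $D$ with $\overline D\subset\operatorname{int}K$.

We fix an open set $D_1$ with $\overline D\subset D_1$ and $\overline D_1\subset\operatorname{int}K$. The shape of the specimen within $D$ is unknown, and $\Omega_c$ may be arbitrarily small.

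We describe the material by its susceptibility $\chi$. That is, the relation $\mathbf H=\nu(x,|\mathbf B|)\mathbf B$ is written as

$$
\mathbf B=\mu(x,|\mathbf H|^2)\mathbf H=\mathbf H+\mathbf m(x,\mathbf H),\qquad \mu=1+\chi,\qquad \mathbf m(x,\mathbf H)=\chi(x,|\mathbf H|^2)\mathbf H .
$$

*Assumption* 2.2. The function $\chi:\mathbb R^3\times[0,\infty)\to\mathbb R$ is measurable in $x$, is of class $C^3$ in its second variable, and vanishes for $x\notin D$. There are a constant $L\ge1$ and a function $\sigma$ such that, for almost every $x$,

$$
L^{-1}\le\frac{d}{dh}\big(\mu(x,h^2)h\big)\le L\qquad\forall h\ge0,\tag{2.1}
$$

$$
|\partial_\tau^j\chi(x,\tau)|\le L(1+\tau)^{-1/2-j}\qquad\forall\tau\ge0,\ 0\le j\le3,\tag{2.2}
$$

$$
|\chi(x,h^2)h-\sigma(x)|\le L/h\qquad\forall h>0.\tag{2.3}
$$

Condition (2.1) is the usual monotonicity and Lipschitz condition on the $B$-$H$ curve. The other two conditions strengthen the saturation hypothesis of [19]. The saturation magnetization $\sigma$ is also unknown.

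*Example* 2.3. Assumption 2.2 holds for the Langevin law $|\mathbf m|=\sigma(\coth(h/h_0)-h_0/h)$ and for $|\mathbf m|=\frac2\pi\sigma\arctan(h/h_0)$, where $h=|\mathbf H|$. Here $\sigma\ge0$ and $h_0>0$ may be any measurable functions on $D$ with $\sigma$, $h_0$, and $1/h_0$ bounded. The assumption also holds, with $\sigma=0$, for the reluctivities in [19, Example 3.5] whose nonlinear parts lie in $D$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $L$ and the geometry. By (2.1), the Jacobian of $\mathbf H\mapsto\mathbf H+\mathbf m(x,\mathbf H)$ is symmetric with eigenvalues in $[L^{-1},L]$. Hence (1.1) is uniquely solvable by the monotonicity argument of [19, Lemma 3.1]. By (2.2), $|\mathbf m|\le L$ and $|\nabla_{\mathbf H}\mathbf m|\le C/\langle\mathbf H\rangle$. Distinguishing whether $|\mathbf b|\le\langle\mathbf a\rangle/2$ and using (2.3), we obtain

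$$
|\mathbf m(x,\mathbf a+\mathbf b)-\mathbf m(x,\mathbf a)|\le C\frac{|\mathbf b|}{\langle\mathbf a\rangle},\qquad
|\mathbf m(x,\mathbf a+\mathbf b)-\sigma(x)\operatorname{dir}\mathbf a|\le C\min\Big\{1,\frac{\langle\mathbf b\rangle}{\langle\mathbf a\rangle}\Big\}.\tag{2.4}
$$

The distance between two materials is

$$
d(\nu_1,\nu_2)=\int_{\mathbb R^3}\sup_{\mathbf H}|\mathbf m_1(x,\mathbf H)-\mathbf m_2(x,\mathbf H)|\,dx .
$$

The functions $s\mapsto\nu(x,s)s$ and $h\mapsto\mu(x,h^2)h$ are mutually inverse and $L$-Lipschitz. Therefore $d$ agrees with the left-hand side of (1.2) up to a factor between $L^{-1}$ and $L$. We also set

$$
\omega_\nu(r)=\sup_{|z|\le r}d(\nu(\cdot+z,\cdot),\nu).
$$

By (2.3), $x\mapsto\mathbf m(x,\cdot)$ is an integrable function with values in a separable space, namely that of continuous fields on the radial compactification of $\mathbb R^3$. Thus $\omega_\nu(r)\to0$ as $r\to0$.

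## 3. Analysis of (IP)

### 3.1. Integral formulation

Let $\mathcal P$ be the orthogonal projection of $\mathbf L^2(\Omega)$ onto the closed subspace $\mathbf{curl}\,\mathbf H_0(\mathbf{curl})$, and let $\mathcal Q=I-\mathcal P$. The vacuum field $\mathbf a_{\mathbf u}\in\operatorname{ran}\mathcal P$ of a current $\mathbf u$ is defined by $(\mathbf a_{\mathbf u},\mathbf{curl}\,\mathbf w)=(\mathbf u,\mathbf w)$ for all $\mathbf w\in\mathbf H_0(\mathbf{curl})$.

Problem (1.1) states that $\mathcal P\mathbf H=\mathbf a_{\mathbf u}$ and $\mathcal Q\mathbf B=0$. For the magnetization $\mathbf M=\mathbf B-\mathbf H$ and every $\mathbf v\in\mathbf U^{feas}$, this gives

$$
\mathbf H=\mathbf a_{\mathbf u}-\mathcal Q\mathbf M,\qquad\mathbf M=\mathbf m(\cdot,\mathbf H),\qquad(\mathbf y,\mathbf v)=(\mathbf a_{\mathbf u}+\mathbf M,\mathbf a_{\mathbf v}).\tag{3.1}
$$

LEMMA 3.1. *Let $\mathbf M$ satisfy* (3.1). *For $\tilde{\mathbf M}\in\mathbf L^2(\Omega)$, put $\tilde{\mathbf H}=\mathbf a_{\mathbf u}-\mathcal Q\tilde{\mathbf M}$ and $\boldsymbol\varrho=\tilde{\mathbf M}-\mathbf m(\cdot,\tilde{\mathbf H})$. Then*

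$$
\|\mathbf M-\tilde{\mathbf M}\|_2\le C\|\boldsymbol\varrho\|_2,\qquad
\|\mathbf M-\tilde{\mathbf M}\|_1\le\|\boldsymbol\varrho\|_1+C\|\langle\tilde{\mathbf H}\rangle^{-1}\|_{L^2(D)}\|\boldsymbol\varrho\|_2 .
$$

*Proof.* The field $\mathbf d=\mathbf H-\tilde{\mathbf H}=-\mathcal Q(\mathbf M-\tilde{\mathbf M})$ is orthogonal to $\mathbf d+\mathbf M-\tilde{\mathbf M}$. Hence

$$
L^{-1}\|\mathbf d\|_2^2\le(\mathbf d+\mathbf m(\cdot,\mathbf H)-\mathbf m(\cdot,\tilde{\mathbf H}),\mathbf d)=(\boldsymbol\varrho,\mathbf d).
$$

By (2.4), $|\mathbf M-\tilde{\mathbf M}|\le|\boldsymbol\varrho|+C1_D|\mathbf d|/\langle\tilde{\mathbf H}\rangle$, and both estimates follow. ∎

Let $\mathcal Q_0$ be the Fourier multiplier on $\mathbb R^3$ with symbol $k\otimes k/|k|^2$. It is bounded on $\mathbf L^p$ for $1<p<\infty$, and away from the origin its kernel is smooth and homogeneous of degree $-3$ [15]. The field $(\mathcal Q-\mathcal Q_0)\mathbf F$ is divergence-free and curl-free in $\Omega$, and hence harmonic. Interior estimates yield

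$$
\|(\mathcal Q-\mathcal Q_0)\mathbf F\|_{C^1(\overline D_1)}\le C\|\mathbf F\|_2\qquad\forall\mathbf F\in\mathbf L^2(\Omega).\tag{3.2}
$$

### 3.2. Construction of the coils

Let $\mathcal H$ be the space of gradients of harmonic polynomials of degree at most five, with the norm of $\mathbf L^2(K)$. It is translation invariant and has dimension $6^2-1=35$.

LEMMA 3.2. *For every sufficiently small $\delta>0$, there is a 35-dimensional space $\mathbf U_0\subset\mathbf U^{feas}$ of smooth currents with the following property. For $z\in D$ and $\mathbf P\in\mathcal H$, there is $\mathbf u\in\mathbf U_0$ with $\|\mathbf u\|_2\le C_\delta\|\mathbf P\|$ such that $\mathbf e=\mathbf a_{\mathbf u}-\mathbf P(\cdot-z)$ satisfies*

$$
|\mathbf e(x)|\le C_*\delta\|\mathbf P\||x-z|^5,\qquad|\mathbf e(x)-\mathbf e(\tilde x)|\le C_*\delta\|\mathbf P\||x-\tilde x|\qquad\forall x,\tilde x\in D_1.\tag{3.3}
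$$

*Here and below, $C_*$ denotes constants that depend on the geometry but not on $\delta$ or $L$.*

*Proof.* The currents $\mathbf u=\mathbf{curl}\,\mathbf w$ with $\mathbf w\in C_0^\infty(\Omega_c)^3$ are feasible, and $\mathbf a_{\mathbf u}=\mathcal P\mathbf w$. Suppose that $\mathbf G\in\mathbf L^2(K)$, extended by zero, is orthogonal to all these fields. Then $\mathcal P\mathbf G=0$ in $\Omega_c$. Since $\mathcal P\mathbf G$ is harmonic in the connected set $\Omega\setminus K$, both $\mathcal P\mathbf G$ and $\mathcal Q\mathbf G$ are supported in $K$.

Near $K$, every $\mathbf P\in\mathcal H$ can be written as $\nabla\psi$ and as $\mathbf{curl}\,\mathbf A$, with $\psi$ and $\mathbf A$ smooth and compactly supported in $\Omega$. Thus

$$
(\mathbf G,\mathbf P)=(\mathcal P\mathbf G,\nabla\psi)+(\mathcal Q\mathbf G,\mathbf{curl}\,\mathbf A)=0 .
$$

So $\mathcal H$ lies in the $\mathbf L^2(K)$-closure of these vacuum fields. Approximating a basis, we find a linear map $\mathbf P\mapsto\mathbf u_{\mathbf P}$ with $\|\mathbf a_{\mathbf u_{\mathbf P}}-\mathbf P\|_{\mathbf L^2(K)}\le\delta\|\mathbf P\|$. It is injective for $\delta<1$, and we let $\mathbf U_0$ be its range.

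Vacuum fields are divergence-free and curl-free in $\operatorname{int}K$, so their fourth-order Taylor polynomials at $z$ belong to $\mathcal H$. By interior estimates, the map taking $\mathbf P$ to the Taylor polynomial of $\mathbf a_{\mathbf u_{\mathbf P}}$ is within $C_*\delta$ of the identity. Inverting it, we find $\mathbf u\in\mathbf U_0$ such that the Taylor polynomial of $\mathbf e$ vanishes and $\|\mathbf e\|_{\mathbf L^2(K)}\le C_*\delta\|\mathbf P\|$. Interior estimates now give (3.3). ∎

We denote the field $\mathbf a_{\mathbf u}$ of the lemma by $\mathbf a[z,\mathbf P]$. As sensors $\mathbf v_i$ we take the currents belonging to one fixed point of $D$ and the three constant unit fields. Let $V$ be the matrix with columns $\mathbf a_{\mathbf v_i}$, and let $W_z(x)=V(x)V(z)^{-1}$. Then $W_z(z)=I$, and $W_z$ is $C_*\delta$-Lipschitz on $D_1$. For $\mathbf p\in\mathbb R^3$, the field $W_z\mathbf p$ is generated by a current in $\mathbf U_0$ of norm at most $C|\mathbf p|$.

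We shall impose finitely many conditions of the form $C_*\delta\le1$, and we fix $\delta$ so that all of them hold. The coils then depend only on the geometry. For two materials, define

$$
\varepsilon_R=\sup\{|\Phi_{\nu_1}(\mathbf u)-\Phi_{\nu_2}(\mathbf u)|:\mathbf u\in\mathbf U_0,\ \|\mathbf u\|_2\le R\}.
$$

For each current in this supremum, (3.1) implies

$$
\Big|\int_DW_z^T[\![\mathbf M]\!]\,dx\Big|\le C\varepsilon_R\qquad\forall z\in D.\tag{3.4}
$$

### 3.3. Main result

THEOREM 3.3. *Let Assumption* 2.1 *hold, and let $\mathbf U_0$ and $\mathbf v_1,\mathbf v_2,\mathbf v_3$ be as above. Let $\nu_1$ and $\nu_2$ satisfy Assumption* 2.2.

(i) *If $\Phi_{\nu_1}=\Phi_{\nu_2}$ on $\mathbf U_0$, then $\nu_1(x,\cdot)=\nu_2(x,\cdot)$ for almost every $x$.*

(ii) *Suppose that $\omega_{\nu_j}(r)\le L'r^\alpha$ for $j=1,2$ and all $r>0$, where $0<\alpha\le1$. Then*

$$
d(\nu_1,\nu_2)\le C(\varepsilon_R+R^{-1})^\beta\qquad\forall R\ge1,
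$$

*where $\beta>0$ depends only on $\alpha$, and $C$ depends only on $L$, $L'$, $\alpha$, and the geometry.*

The hypothesis of (ii) holds with $\alpha=1$ if the specimen consists of finitely many homogeneous parts of finite perimeter. Neither the parts nor their $B$-$H$ curves need to be known.

The proof is completed in section 6.2. From now on, both assumptions are in force, and $\omega=\omega_{\nu_1}+\omega_{\nu_2}$.

## 4. Saturation magnetization

PROPOSITION 4.1. *For $R\ge1$ and $0<r\le1$,*

$$
\|[\![\sigma]\!]\|_1\le Cr^{-3}(\varepsilon_R+R^{-1})+C\omega(r).
$$

*Proof.* Let $\mathsf A=\operatorname{diag}(1,1,-2)$, $\mathbf G_z=\mathbf a[z,\mathsf Ax]$, and $\mathbf g=\mathbf G_z-W_z\mathbf p$ with $|\mathbf p|\le1$. By (3.3), $|\mathbf g(x)-\mathbf g(\tilde x)|\ge|x-\tilde x|/2$ on $D_1$. The set $\{|\mathbf g|<\rho\}$ thus has diameter at most $4\rho$, so $\||\mathbf g|^{-1}\|_{L^2(D)}\le C$.

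The field $cR\,\mathbf g$ is generated by a current of norm at most $R$. Since $\|\mathcal Q\mathbf M\|_2\le C$, (2.4) shows that the corresponding magnetization satisfies $\|\mathbf M-\sigma\operatorname{dir}\mathbf g\|_1\le C/R$. Moreover, $W_z^T\operatorname{dir}\mathbf g=-\nabla_{\mathbf p}|\mathbf g|$. Hence (3.4) yields

$$
\Big|\nabla_{\mathbf p}\int_D[\![\sigma]\!]\,|\mathbf G_z-W_z\mathbf p|\,dx\Big|\le C(\varepsilon_R+R^{-1}).
$$

Let $\varphi$ be a standard mollifier supported in the unit ball, and let $\varphi_r=r^{-3}\varphi(\cdot/r)$. Testing with $\nabla\Delta\varphi_r(\mathbf p)$ gives

$$
\Big|\int_D[\![\sigma]\!]\,r^{-3}\mathcal K(\mathbf G_z/r,W_z)\,dx\Big|\le Cr^{-3}(\varepsilon_R+R^{-1}),\tag{4.1}
$$

where $\mathcal K(\mathbf a,W)=\int|\mathbf a-W\mathbf p|\,\Delta^2\varphi(\mathbf p)\,d\mathbf p$.

Since $\Delta^2|x|$ is $-8\pi$ times the Dirac measure, $\mathcal K(\mathbf a,I)=-8\pi\varphi(\mathbf a)$. For $|W-I|\le1/2$, we have

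$$
|\mathcal K(\mathbf a,W)-\mathcal K(\mathbf a,I)|\le C_*|W-I|\langle\mathbf a\rangle^{-3}.
$$

This is immediate for $|\mathbf a|\le3$ and follows from four integrations by parts otherwise. Also, $|\mathbf G_z|\ge|x-z|/2$ and $|\mathbf G_z-\mathsf A(x-z)|\le C_*\delta|x-z|^2$. Therefore

$$
\big|r^{-3}\mathcal K(\mathbf G_z/r,W_z)+8\pi\varphi_r(\mathsf A(x-z))\big|\le C_*\delta|x-z|^{-2}.
$$

The kernel $8\pi\varphi_r(\mathsf Ax)$ has mass $4\pi$ and is supported in $|x|\le r$. Integrating (4.1) over $z\in D$, we obtain

$$
4\pi\|[\![\sigma]\!]\|_1\le Cr^{-3}(\varepsilon_R+R^{-1})+C\omega(r)+C_*\delta\|[\![\sigma]\!]\|_1 .
$$

The last term is absorbed by the left-hand side. ∎

## 5. Unsaturated needles

To see the unsaturated part of the curve, we use a field whose zero has order three in two directions and order four in the third. Define

$$
\Psi_0(\xi)=\tfrac14\nabla\operatorname{Re}(\xi_1+i\xi_2)^4,\qquad Z(\xi)=\tfrac15\xi_3^5-\xi_3^3|\xi'|^2+\tfrac38\xi_3|\xi'|^4,
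$$

$$
\Psi=\Psi_0+\nabla Z,\qquad\Psi_*=\Psi_0+\xi_3^4\mathbf e_3 .
$$

The polynomial $Z$ is harmonic, so $\Psi\in\mathcal H$. The field $\Psi_*$ is the principal part of $\Psi$ at the origin. For large $t$, the set $\{|t\Psi_*|\le1\}$ is a needle of width $t^{-1/3}$ and length $t^{-1/4}$. Its volume is of order $t^{-11/12}$, which dominates the deviation $O(1/t)$ from saturation in the bulk.

### 5.1. The cross-sectional problem

In this subsection, $\chi$ does not depend on $x$ and satisfies (2.1)–(2.3). Given $\Lambda\ge0$, we seek a field $\mathbf H^\Lambda=(H^\perp(X'),\Lambda)$ on $\mathbb R^2$ with

$$
\operatorname{curl}H^\perp=0,\qquad\operatorname{div}\big(\mu(\Lambda^2+|H^\perp|^2)H^\perp\big)=0,\qquad|H^\perp-\Psi_0|\le C.\tag{5.1}
$$

Put $\tau=\Lambda^2$, $s=q^2$, and $b=q\,\mu(\tau+s)$. We regard the position as a function of the field and make the ansatz

$$
H^\perp=qe^{-3i\vartheta},\qquad X'=e^{-3i\vartheta}\big(\phi(q)\cos4\vartheta+i\psi(q)\sin4\vartheta\big).\tag{5.2}
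$$

The differential equations in (5.1) say that the forms

$$
\begin{aligned}
\operatorname{Re}\big(X'\,d(qe^{3i\vartheta})\big)&=\phi\cos4\vartheta\,dq-3q\psi\sin4\vartheta\,d\vartheta,\\
\operatorname{Im}\big(X'\,d(be^{3i\vartheta})\big)&=b_q\psi\sin4\vartheta\,dq+3b\phi\cos4\vartheta\,d\vartheta
\end{aligned}
$$

are closed. This is the linear system

$$
3(q\psi)_q=4\phi,\qquad3(b\phi)_q=4b_q\psi.\tag{5.3}
$$

LEMMA 5.1. *System* (5.3) *has a solution $\phi=q^{1/3}(f+g)$, $\psi=q^{1/3}(f-g)$, where $f$ and $g$ are functions of $(\tau,s)$ with $g(\tau,0)=0$ and $c\le f\pm7g\le C$. With $\varsigma=1+\tau+s$, the pair $Y=(f-1,g)$ satisfies*

$$
|Y|\le C\varsigma^{-1/2},\qquad|Y_s|+s|Y_{ss}|\le C\varsigma^{-3/2},\tag{5.4}
$$

$$
|\partial_\tau^jY|+\varsigma|\partial_\tau^jY_s|\le C(1+\tau)^{1/2-j}\varsigma^{-1},\qquad j=1,2.\tag{5.5}
$$

*Along a segment $\chi=\chi_2+\theta[\![\chi]\!]$, $0\le\theta\le1$, between two such laws, $Y$ is continuously differentiable in $\theta$, and $|Y_\theta|\le C\varsigma^{-1/2}$.*

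The proof is given in the appendix. We set

$$
A(\tau,s)=\pi\big(4\phi\psi-\tfrac32\phi^2-\tfrac32\psi^2\big)=\pi s^{1/3}(f^2-7g^2),\qquad
\Gamma(\tau)=-\int_0^\infty\chi'(\tau+s)A(\tau,s)\,ds.\tag{5.6}
$$

LEMMA 5.2. *Formula* (5.2) *defines an odd solution $H^\perp$ of* (5.1). *The magnetization $\mathbf M^\Lambda=\mathbf m(\mathbf H^\Lambda)$ satisfies $|\partial_\Lambda\mathbf M^\Lambda|\le C(1+\Lambda)$ and*

$$
N(\Lambda):=\int_{\mathbb R^2}\mathbf e_3\cdot\mathbf M^\Lambda\,dX'=\Lambda\Gamma(\Lambda^2).\tag{5.7}
$$

*Proof.* The Jacobian of $(\log q,\vartheta)\mapsto X'$ is

$$
q\phi_q(4\psi-3\phi)\cos^24\vartheta+q\psi_q(4\phi-3\psi)\sin^24\vartheta.\tag{5.8}
$$

By (5.3), this equals

$$
\tfrac13q^{2/3}\Big(\frac{qb_q}{b}(f-7g)^2\cos^24\vartheta+(f+7g)^2\sin^24\vartheta\Big).
$$

Now $b_q=\mu+2s\mu'$ is a convex combination of $\mu$ and $\mu+2(\tau+s)\mu'$, so $L^{-2}\le qb_q/b\le L^2$. Hence the Jacobian is comparable to $q^{2/3}$. Since $|X'|$ is comparable to $q^{1/3}$, we have a proper local diffeomorphism from the cylinder to $\mathbb C\setminus\{0\}$. Its winding number is $4-3=1$, so it is a diffeomorphism.

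The differential equations therefore hold off the origin. They hold across the origin in the sense of distributions because the fields are locally bounded. Replacing $\vartheta$ by $\vartheta+\pi$ shows that $H^\perp$ is odd. From $X'=q^{1/3}(fe^{i\vartheta}+ge^{-7i\vartheta})$ and $\Psi_0=\overline{X'}^{\,3}$, we get $|H^\perp-\Psi_0|\le Cq|Y|\le C$.

The derivatives of $X'$ with respect to $\log q$, $\vartheta$, and $\tau$ are $O(q^{1/3})$. At fixed $X'$, it follows that $|\partial_\tau(\log q,\vartheta)|\le C$. Thus $|\partial_\Lambda\mathbf H^\Lambda|\le C(1+q\Lambda)$, which gives the bound on $\partial_\Lambda\mathbf M^\Lambda$.

Finally, integrating (5.8) shows that $A(\tau,s)$ is the area of $\{|H^\perp|^2<s\}$. So $N(\Lambda)=\Lambda\int_0^\infty\chi(\tau+s)A_s\,ds$, and (5.7) follows by integration by parts. ∎

We also need (5.1) in integral form. Let $\mathcal Q_\perp$ be the multiplier with symbol $(k',0)\otimes(k',0)/|k'|^2$, which acts separately on each plane $X_3=\text{const}$. Let

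$$
\mathbf h_0=\tfrac15\nabla\big(|X'|\cos(4\arg X')\big).
$$

This field is odd, curl-free, and homogeneous of degree zero. It has the same divergence as $\operatorname{dir}\Psi_0$, namely $-3\cos(4\arg X')/|X'|$. By (2.4) and (5.1),

$$
|\mathbf M^\Lambda-\sigma\operatorname{dir}\Psi_0|\le C\min\{1,(1+\Lambda)|X'|^{-3}\}.\tag{5.9}
$$

We conclude that

$$
\mathbf H^\Lambda=\Psi_0+\Lambda\mathbf e_3-\sigma\mathbf h_0-\mathcal Q_\perp(\mathbf M^\Lambda-\sigma\operatorname{dir}\Psi_0).\tag{5.10}
$$

Indeed, the difference of the two sides is a planar field in $L^\infty+L^2$ without divergence or curl. It is therefore constant, and it vanishes because it is odd.

For $\lambda\ge0$, we stack these solutions along the third axis:

$$
\mathbf H^*(X)=\mathbf H^{\lambda+X_3^4}(X'),\qquad\mathbf M^*=\mathbf m(\mathbf H^*),\qquad
F(\lambda)=\int_{\mathbb R^3}\mathbf e_3\cdot(\mathbf M^*-\sigma\operatorname{dir}\Psi_*)\,dX.\tag{5.11}
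$$

The integrand is bounded by $C(1+\lambda)/\langle\Psi_*\rangle$. The integral converges absolutely because, by scaling,

$$
\big|\{X:|\Psi_*(X)|\le T\}\big|=CT^{11/12}.\tag{5.12}
$$

### 5.2. The signal of a needle

We now show that $F$ can be read from the data. Fix a point $z\in D$ at which (2.1)–(2.3) hold. Let $\mathbf H^*$, $\mathbf M^*$, and $F_z$ be given by (5.11) for the law $\chi(z,\cdot)$. We use the parameters

$$
S\ge S_0,\qquad T=S^{144},\qquad t=T^{1000},\qquad\eta=t^{-1/8},\qquad0<r\le t^{-2},\tag{5.13}
$$

where $S_0$ is large depending on the geometry, and the coordinates

$$
\xi=(x-z)/r,\qquad X=(t^{1/3}\xi',t^{1/4}\xi_3),\qquad dX=t^{11/12}r^{-3}dx .
$$

Note that $t\Psi_*(\xi)=\Psi_*(X)$. Let $\mathbf a_0=\mathbf a[z,t\Psi(\cdot/r)]$ and

$$
\mathbf M^\circ=\begin{cases}\sigma(z)\operatorname{dir}\Psi_0,&|\xi|<\eta,\\ \sigma(z)\operatorname{dir}\mathbf a_0,&\eta\le|\xi|<1,\\ \sigma(x)\operatorname{dir}\mathbf a_0,&|\xi|\ge1.\end{cases}
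$$

The field $\mathcal Q\mathbf M^\circ-\sigma(z)\mathbf h_0$ is harmonic in $|\xi|<\eta$. Let $\mathbf p_0$ be its value at $\xi=0$. We shall apply $\mathbf p_0$ as a bias to cancel the self-field of the saturated bulk. It depends linearly on $(\sigma,\sigma(z))$, so for two materials the mean value property gives

$$
|[\![\mathbf p_0]\!]|\le Cr^{-2}\big(\|[\![\sigma]\!]\|_2+|[\![\sigma]\!](z)|\big).\tag{5.14}
$$

Finally, we measure the local oscillation of the material by

$$
o(z)=\int_{|\xi|<1}\sup_{\mathbf H}|\mathbf m(z+r\xi,\mathbf H)-\mathbf m(z,\mathbf H)|\,d\xi .
$$

PROPOSITION 5.3. *For $0\le\lambda\le S$, the field $\mathbf a=\mathbf a_0+W_z(\mathbf p_0+\lambda\mathbf e_3)$ is generated by a current in $\mathbf U_0$ of norm at most $Cr^{-5}$. The corresponding magnetization satisfies*

$$
\Big|\int\mathbf e_3\cdot W_z^T(\mathbf M-\sigma\operatorname{dir}\mathbf a_0)\,dX-F_z(\lambda)\Big|\le C\big(S^{-1}+t\,o(z)^{1/2}\big).
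$$

*Proof.* Pointwise estimates in the variable $x$ refer to $x\in D_1$. Define the sets

$$
E=\{|\Psi_*(X)|\le T\},\qquad E^+=\{|X'|\le T^2,\ |X_3|\le T\}.
$$

Then $E\subset E^+\subset\{|\xi|\le2Tt^{-1/4}\}$. We shall apply Lemma 3.1 to the field $\tilde{\mathbf M}$ that equals $\mathbf M^*$ in $E^+$ and $\mathbf M^\circ$ in $|\xi|\ge\eta$, and equals $\sigma(z)\operatorname{dir}\mathbf a_0$ in between. Write

$$
\tilde{\mathbf H}=\mathbf a-\mathcal Q\tilde{\mathbf M}=\mathbf a_0+\mathbf b .
$$

*Step 1: The applied field.* By (3.3),

$$
|\mathbf a_0-t\Psi(\xi)|\le C_*\delta\,t|\xi|^4|x-z|.\tag{5.15}
$$

For $|\xi|\le1$, Young's inequality gives $|\Psi-\Psi_*|\le C|\xi'||\xi|^3\le C|\xi|^{1/3}|\Psi_*|$. Hence $|\Psi|\ge|\Psi_*|/2$ in a ball $|\xi|\le c_0$, and

$$
|\mathbf a_0-\Psi_*(X)|\le C|\xi|^{1/3}|\Psi_*(X)|,\qquad|\operatorname{dir}\mathbf a_0-\operatorname{dir}\Psi_*|\le C|\xi|^{1/3}\qquad\text{for }|\xi|\le1.\tag{5.16}
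$$

The third component of $\Psi$ is $\partial_3Z=\xi_3^4-3\xi_3^2|\xi'|^2+\frac38|\xi'|^4$. It has only simple zeros away from the origin, so $|\Psi|^{-23/24}$ is locally integrable there.

The derivative of $Z$ with respect to $|\xi'|$ vanishes only if $\xi'=0$, $\xi_3=0$, or $3|\xi'|^2=4\xi_3^2$. At such points other than the origin, $\partial_3Z\neq0$. Thus $|\Psi|\ge c|\xi|^4$ for $|\xi|\ge C_0$, with absolute constants. We apply (5.15), using the smallness of $\delta$ for $|\xi|\ge C_0$ and $tr\le1$ for $|\xi|\le C_0$, and obtain

$$
\langle\mathbf a_0\rangle\ge c\langle t\Psi(\xi)\rangle.\tag{5.17}
$$

*Step 2: The field of the bulk.* In the ball $|\xi|\le\eta/2$, we split $\mathcal Q\mathbf M^\circ-\sigma(z)\mathbf h_0$ into

$$
\mathcal Q_0(1_{|\xi|\ge\eta}\mathbf M^\circ),\qquad\mathcal Q_0(1_{|\xi|<\eta}\mathbf M^\circ)-\sigma(z)\mathbf h_0,\qquad(\mathcal Q-\mathcal Q_0)\mathbf M^\circ .
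$$

Each term has $\xi$-gradient $O(1/\eta)$. For the first, this follows from the kernel. The second is harmonic with bounded mean square on $|\xi|<\eta$, and the third is covered by (3.2). The last two terms are also bounded. Therefore

$$
\mathcal Q\mathbf M^\circ=\sigma(z)\mathbf h_0+\mathbf p_0+O(T^{-1})\quad\text{on }E,\qquad
\mathbf p_0=\mathcal Q_0(1_{|\xi|\ge\eta}\tilde{\mathbf M})\big|_{\xi=0}+O(1).\tag{5.18}
$$

In particular, $\mathbf p=\mathbf p_0+\lambda\mathbf e_3$ satisfies $|\mathbf p|\le C\log(1/r)+S\le Cr^{-1/4}$. This proves the bound on the current. It also gives

$$
|W_z\mathbf p-\mathbf p|\le C|\mathbf p||x-z|^{1/2}\le Cr^{1/4}|\xi|^{1/2}.\tag{5.19}
$$

Let $\rho\ge1$ and $1<n<\infty$. On the ball $|\xi|<\rho$, the field $\mathcal Q_0(1_{|\xi|<2\rho}\tilde{\mathbf M})$ has bounded $L^n$-mean. By the kernel bounds and (5.18), $\mathcal Q_0(1_{|\xi|\ge2\rho}\tilde{\mathbf M})$ differs from $\mathbf p_0$ by $O(\log(2\rho/\eta))$ on this ball. Together with (3.2) and (5.19), this yields

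$$
\Big(\rho^{-3}\int_{|\xi|<\rho,\ x\in D_1}|\mathbf b|^n\,d\xi\Big)^{1/n}\le C_nS\rho^{1/2}.\tag{5.20}
$$

*Step 3: Saturation outside $E$.* On $D_1$, let $\varpi=\min\{1,(S+|\mathbf b|)/\langle t\Psi\rangle\}$. We claim that

$$
\int_{D_1\setminus E}\varpi\,dX\le CS^2T^{-1/24}=CS^{-4},\qquad\int_{D_1}\varpi\,dX\le CS^2.\tag{5.21}
$$

For $|\xi|\ge C_0$, we have $\varpi\le C(S+|\mathbf b|)t^{-1}|\xi|^{-4}$. Summing (5.20) over dyadic shells bounds the contribution of this region by $CSt^{-1/12}$.

Next, choose $n$ with $S^n=t$. By (5.20), the set where $|\xi|\le C_0$ and $|\mathbf b|>S^2$ has $\xi$-measure at most $C/t$. It contributes at most $Ct^{-1/12}$.

On the remaining set, $\varpi\le CS^2\langle t\Psi\rangle^{-23/24}$. The part with $c_0\le|\xi|\le C_0$ contributes at most $CS^2t^{-1/24}$. For $|\xi|\le c_0$, we have $\varpi\le CS^2\langle\Psi_*(X)\rangle^{-23/24}$, and (5.12) completes the proof of (5.21).

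*Step 4: The field in $E$.* We show that

$$
\int_E|\tilde{\mathbf H}-\mathbf H^*|\,dX\le CT^{-1/12}.\tag{5.22}
$$

By (5.12), pointwise errors $O(T^{-1})$ are admissible here. Put $\mathbf N=\mathbf M^*-\sigma(z)\operatorname{dir}\Psi_0$. Then $\tilde{\mathbf M}=\mathbf M^\circ+\mathbf N_1+\mathbf N_2$, where

$$
\mathbf N_1=1_{E^+}\mathbf N,\qquad\mathbf N_2=1_{\{|\xi|<\eta\}\setminus E^+}\,\sigma(z)(\operatorname{dir}\mathbf a_0-\operatorname{dir}\Psi_0).
$$

By (5.9), $\mathcal Q_\perp(\mathbf N-\mathbf N_1)=O(T^{-1})$ on $E$. By (3.2), $(\mathcal Q-\mathcal Q_0)(\mathbf N_1+\mathbf N_2)=O(r^{3/2})$. Combining these facts with (5.10), (5.16), (5.18), and (5.19), we find

$$
\tilde{\mathbf H}-\mathbf H^*=(\mathcal Q_\perp-\mathcal Q_0)\mathbf N_1-\mathcal Q_0\mathbf N_2+O(T^{-1})\quad\text{on }E .
$$

We estimate $\mathcal Q_0\mathbf N_2$ on $E$ by means of the kernel and the bound

$$
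|\mathbf N_2|\le C\eta^{1/3}+C\min\{1,\xi_3^4/|\xi'|^3\}.
$$

The $\xi$-distance from $E$ to the support of $\mathbf N_2$ is at least $t^{-1/3}$, so the first term contributes at most $C\eta^{1/3}\log t$. For the second term, we distinguish two regions. Where $|X_3|\le T$, we have $|X'|>T^2$, and we integrate the kernel in $\xi_3$ first. Where $|X_3|>T$, the kernel is $O(|\xi_3|^{-3})$, and we integrate in $\xi'$ first. The two contributions are at most

$$
CT^4\int_{|X'|>T^2}|X'|^{-5}dX'\le CT^{-2}\qquad\text{and}\qquad C\int_0^\eta\xi_3^{8/3-3}\,d\xi_3\le C\eta^{2/3}.
$$

Hence $\mathcal Q_0\mathbf N_2=O(T^{-1})$ on $E$.

In the variable $X$, the operator $\mathcal Q_\perp-\mathcal Q_0$ has a symbol bounded by $C\min\{1,t^{-1/12}|k_3|/|k'|\}$. The field $\mathbf N_1$ is bounded, and $|E^+|\le CT^5$. By Lemma 5.2, its total variation on each line parallel to $\mathbf e_3$ is at most $CT^8$. Its partial Fourier transform in $X_3$ is therefore $O(T^8/|k_3|)$.

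We split the frequencies into the region $|k_3|>t^{1/36}$, the region where $|k_3|\le t^{1/36}$ and $|k'|<t^{-1/36}$, and the rest. Plancherel's theorem gives the corresponding three terms in

$$
\int|(\mathcal Q_\perp-\mathcal Q_0)\mathbf N_1|^2dX\le C\big(T^{20}t^{-1/36}+T^{10}t^{-1/36}+T^5t^{-1/18}\big)\le CT^{-2}.
$$

The Cauchy–Schwarz inequality now proves (5.22).

*Step 5: Conclusion.* We take all norms with respect to $dX$, which does not affect Lemma 3.1. Consider the residual $\boldsymbol\varrho=\tilde{\mathbf M}-\mathbf m(\cdot,\tilde{\mathbf H})$. Replacing $\mathbf m(x,\cdot)$ by $\mathbf m(z,\cdot)$ on $|\xi|<1$ changes it by at most $t^{11/12}o(z)$ in $L^1$.

After this replacement, the residual is bounded by $C|\tilde{\mathbf H}-\mathbf H^*|$ on $E$. Outside $E$, it is bounded by $C\varpi$. This follows from (2.4) and (5.17), together with $|\mathbf H^*-\mathbf a_0|\le CS$ on $E^+$. Thus

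$$
\|\boldsymbol\varrho\|_2^2\le C\|\boldsymbol\varrho\|_1\le C\big(S^{-4}+t^{11/12}o(z)\big).
$$

Since $\langle\mathbf a_0\rangle\le\langle\tilde{\mathbf H}\rangle\langle\mathbf b\rangle$, we also have $\langle\tilde{\mathbf H}\rangle^{-1}\le C\varpi$. Lemma 3.1 and (5.21) yield

$$
\|\mathbf M-\tilde{\mathbf M}\|_1\le C\big(S^{-1}+t\,o(z)^{1/2}\big).
$$

By (5.16), the fields $\tilde{\mathbf M}-\sigma\operatorname{dir}\mathbf a_0$ and $1_{E^+}(\mathbf M^*-\sigma(z)\operatorname{dir}\Psi_*)$ differ in $L^1$ by at most $C(T^{-1}+t\,o(z))$. On $E^+$, we have $W_z=I+O(r)$. Finally, the part of the integral (5.11) outside $E^+$ is $O(ST^{-1/12})$. Since $o(z)\le C$, the assertion follows. ∎

## 6. Uniqueness and stability

### 6.1. Inversion of the needle signal

In this subsection, $\chi_1$ and $\chi_2$ do not depend on $x$ and satisfy (2.1)–(2.3). The map $\chi\mapsto\Gamma$ is nonlinear, because the area $A$ in (5.6) depends on $\chi$. A reciprocity identity nevertheless gives its differences the form of an Abel operator.

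LEMMA 6.1. *There is a bounded function $k$ such that*

$$
[\![\Gamma]\!](\tau)=\int_0^\infty[\![\chi]\!](\tau+s)\,s^{-2/3}k(\tau,s)\,ds,\tag{6.1}
$$

$$
k(\tau,0)\ge c,\qquad|\partial_\tau k(\tau,0)|+|(\partial_s-\partial_\tau)k(\tau,s)|\le C(1+\tau)^{-3/2}.\tag{6.2}
$$

*Proof.* The laws $\chi=\chi_2+\theta[\![\chi]\!]$, $0\le\theta\le1$, satisfy (2.1)–(2.3). Put $\Sigma=b(\frac43\psi-\phi)$. Then (5.3) reads

$$
(q\psi)_q=\tfrac43\phi,\qquad q\Sigma_q=\tfrac43b\,(\tfrac43\phi-\psi).
$$

Let $\mathrm d$ denote the differential in the parameters $(\theta,\tau)$ at fixed $q$. In the following computation, the terms containing $\mathrm d\phi\wedge\mathrm d\psi$ cancel:

$$
\partial_q(q\,\mathrm d\psi\wedge\mathrm d\Sigma)=\tfrac43\big((\tfrac43\psi-\phi)\,\mathrm d\phi+(\tfrac43\phi-\psi)\,\mathrm d\psi\big)\wedge\mathrm db=\tfrac4{9\pi}\,\mathrm dA\wedge\mathrm db .
$$

Here $\psi=q^{1/3}(f-g)$ and $\Sigma=\frac13q^{4/3}\mu(f-7g)$. As $q\to\infty$, the $\theta$-derivatives of $f$, $g$, and $\mu$ are $O(q^{-1})$, and their $\tau$-derivatives are $O(q^{-2})$. Hence $q\,\mathrm d\psi\wedge\mathrm d\Sigma$ is $O(q^{-1/3})$ at infinity, and it vanishes at $q=0$. Since $b_\tau=q\chi'$ and $b_\theta=q[\![\chi]\!]$, integration in $q$ gives

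$$
\int_0^\infty\chi'(\tau+s)A_\theta\,ds=\int_0^\infty[\![\chi]\!](\tau+s)A_\tau\,ds .
$$

Differentiating (5.6) and integrating by parts, we therefore obtain

$$
\partial_\theta\Gamma(\tau)=\int_0^\infty[\![\chi]\!](\tau+s)(A_s-A_\tau)\,ds .
$$

Write $a=\pi(f^2-7g^2)$ and $\partial=\partial_s-\partial_\tau$. Then (6.1) holds with

$$
k=\int_0^1\big(\tfrac13a+s\,\partial a\big)\,d\theta,\qquad\text{so that}\qquad\partial k=\int_0^1\big(\tfrac43\partial a+s\,\partial^2a\big)\,d\theta .
$$

The bounds follow from (5.4), (5.5), and $a(\tau,0)=\pi f(\tau,0)^2\ge c$. ∎

For $0<\gamma<1$, we use the fractional integral and derivative

$$
I^\gamma v(\tau)=\int_0^\infty v(\tau+s)s^{\gamma-1}ds,
$$

$$
D^\gamma v(\tau)=-\frac{\sin\pi\gamma}{\pi}I^{1-\gamma}v'(\tau)=\frac{\gamma\sin\pi\gamma}{\pi}\int_0^\infty\frac{v(\tau)-v(\tau+s)}{s^{1+\gamma}}\,ds .
$$

Suppose that $|v^{(j)}|\le C(1+\tau)^{-\gamma_1-j}$ for $j=0,1$ and some $\gamma_1>\gamma$. Then Fubini's theorem and the beta integral give $D^\gamma I^\gamma v=v$. The last formula for $D^\gamma$ also shows that

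$$
\|D^\gamma v\|_\infty\le C\|v\|_\infty^{1-\gamma}\|v'\|_\infty^\gamma.\tag{6.3}
$$

PROPOSITION 6.2. *There is an absolute constant $\beta_0\in(0,1]$ such that, for all $S\ge2$,*

$$
\sup_{\mathbf H}|[\![\mathbf m]\!](\mathbf H)|\le C\mathcal E^{\beta_0},\qquad\text{where }\mathcal E=S^{-1}+\sup_{[0,S]}|[\![F]\!]| .
$$

*Proof.* We may assume that $\mathcal E\le1$. Call a function *small* if its supremum norm is at most $C\mathcal E^{\beta_1}$ for some absolute constant $\beta_1>0$.

By (2.2), (5.6), and Lemma 5.1,

$$
|\Gamma^{(j)}(\tau)|\le C(1+\tau)^{-1/6-j},\qquad|N^{(j)}(\Lambda)|\le C(1+\Lambda)^{2/3-j},\qquad j=0,1,2 .
$$

From (5.7) and (5.11), we get $F(\lambda)-F(0)=\int_{\mathbb R}(N(\lambda+X_3^4)-N(X_3^4))\,dX_3$. Hence

$$
F'=\tfrac12I^{1/4}N',\qquad|F'(\lambda)|\le C(1+\lambda)^{-1/12},\qquad|F''|\le C .
$$

Interpolation gives $|[\![F']\!]|\le C\mathcal E^{1/2}$ on $[0,S]$, and the decay bound covers $\lambda>S$. So $[\![F']\!]$ is small. By (6.3), $[\![N']\!]=2D^{1/4}[\![F']\!]$ is small as well. So is $[\![\Gamma]\!]$, because $\Gamma(\Lambda^2)$ is the mean of $N'$ over $[0,\Lambda]$. Using (6.3) again, we see that $G=|D^{1/3}[\![\Gamma]\!]|$ is small. Since also $G\le C(1+\tau)^{-1/2}$, the number

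$$
\int_0^\infty G(\tau)(1+\tau)^{-2/3}d\tau\le C\|G\|_\infty^{1/5}\tag{6.4}
$$

is small.

Now write (6.1) as $[\![\Gamma]\!]=I^{1/3}(k(\cdot,0)[\![\chi]\!])+\mathcal R$, where

$$
\mathcal R(\tau)=\int_\tau^\infty[\![\chi]\!](\tau')\,\frac{k(\tau,\tau'-\tau)-k(\tau',0)}{(\tau'-\tau)^{2/3}}\,d\tau' .
$$

By (6.2), the numerator is bounded by $C(1+\tau)^{-3/2}(\tau'-\tau)$. The kernel thus vanishes on the diagonal, and

$$
|\mathcal R'(\tau)|\le C(1+\tau)^{-3/2}\,I^{1/3}|[\![\chi]\!]|(\tau).
$$

We apply $D^{1/3}$ and use the elementary bound

$$
\int_\tau^{\tau'}(\rho-\tau)^{-1/3}(\tau'-\rho)^{-2/3}(1+\rho)^{-3/2}d\rho\le C(1+\tau)^{-5/6}(1+\tau')^{-2/3}.
$$

For $1+\tau'\le4(1+\tau)$, this bound follows from the beta integral. Otherwise it follows by splitting the interval at its midpoint. We arrive at

$$
|[\![\chi]\!](\tau)|\le CG(\tau)+C(1+\tau)^{-5/6}\,\Xi(\tau),\qquad\Xi(\tau)=\int_\tau^\infty|[\![\chi]\!](\tau')|(1+\tau')^{-2/3}d\tau'.\tag{6.5}
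$$

The function $\Xi$ is bounded by (2.2). Multiplying (6.5) by $(1+\tau)^{-2/3}$, integrating, and using (6.4), we obtain

$$
\Xi(\tau)\le C\|G\|_\infty^{1/5}+C\int_\tau^\infty(1+\tau')^{-3/2}\,\Xi(\tau')\,d\tau' .
$$

By Gronwall's lemma, $\Xi$ is small, and by (6.5), so is $[\![\chi]\!]$.

Finally, (2.3) implies $|[\![\chi]\!](h^2)|\,h\le\|[\![\chi]\!]\|_\infty h_1+4L/h_1$ for all $h,h_1>0$. Minimizing over $h_1$ completes the proof. ∎

### 6.2. Proof of Theorem 3.3

Take parameters as in (5.13), and let $R\ge Cr^{-5}$. For almost every $z\in D$, we apply Proposition 5.3 to both materials.

The two applied fields differ by $W_z[\![\mathbf p_0]\!]$. By Lemma 3.1, driving the second material with the field of the first changes its magnetization by at most $C|[\![\mathbf p_0]\!]|$ in $\mathbf L^2(\Omega)$. After this change, (3.4) applies. We use (5.14), the bound $t\le r^{-1}$, and the boundedness of $\sigma_j$ to obtain

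$$
\sup_{[0,S]}|[\![F_z]\!]|\le C\Big(S^{-1}+t\,(o_1(z)+o_2(z))^{1/2}+r^{-6}\big(\varepsilon_R+\|[\![\sigma]\!]\|_1^{1/2}+|[\![\sigma]\!](z)|\big)\Big).
$$

We insert this into Proposition 6.2 and integrate over $z$. Since $\int_D(o_1+o_2)\,dz\le C\omega(r)$, Jensen's inequality gives

$$
d(\nu_1,\nu_2)\le C\Big(S^{-1}+t\,\omega(r)^{1/2}+r^{-6}\big(\varepsilon_R+\|[\![\sigma]\!]\|_1^{1/2}\big)\Big)^{\beta_0}.\tag{6.6}
$$

(i) Here $\varepsilon_R=0$ for all $R$. Letting first $R\to\infty$ and then $r\to0$ in Proposition 4.1 yields $[\![\sigma]\!]=0$. In (6.6), we now let $r\to0$ and afterwards $S\to\infty$. This gives $d(\nu_1,\nu_2)=0$.

(ii) Put $e=\varepsilon_R+R^{-1}$. Since $d\le C$, we may assume that $e$ is small. Proposition 4.1 with radius $e^{1/4}$ gives $\|[\![\sigma]\!]\|_1\le Ce^{\alpha/4}$. In (6.6), choose

$$
r=e^{\alpha/96},\qquad t=r^{-\alpha/4},\qquad S=t^{1/144000}.
$$

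For small $e$, (5.13) holds, and $R\ge1/e\ge Cr^{-5}$. The three terms in (6.6) are then bounded by $S^{-1}$, $Cr^{\alpha/4}$, and $Ce^{\alpha/16}$. Each is a constant times a positive power of $e$ whose exponent depends only on $\alpha$. ∎

### 6.3. A consequence for optimal control

Let $\mathbf y_j(\mathbf u)$ be the solution of (1.1) for $\nu_j$. For $\mathbf y_d\in\mathbf L^2(\Omega)$ and $\kappa>0$, consider the objective functional of [19],

$$
J_j(\mathbf u)=\tfrac12\|\mathbf y_j(\mathbf u)-\mathbf y_d\|_2^2+\tfrac\kappa2\|\mathbf u\|_2^2 .
$$

Any admissible model fitted to the 35 coils predicts the response to every feasible current, including currents outside $\mathbf U_0$ and of any size.

COROLLARY 6.3. *Under the hypotheses of Theorem* 3.3(ii),

$$
\sup_{\mathbf u\in\mathbf U^{feas}}\|\mathbf y_1(\mathbf u)-\mathbf y_2(\mathbf u)\|_{\mathbf H(\mathbf{curl})}\le C(\varepsilon_R+R^{-1})^{\beta/2}.
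$$

*Every minimizer $\overline{\mathbf u}$ of $J_2$ over $\mathbf U^{feas}$ satisfies*

$$
J_1(\overline{\mathbf u})^{1/2}\le\inf_{\mathbf U^{feas}}J_1^{1/2}+C(\varepsilon_R+R^{-1})^{\beta/2}.
$$

*Proof.* Lemma 3.1 for the first material, with $\tilde{\mathbf M}=\mathbf M_2$, gives $\|[\![\mathbf M]\!]\|_2\le Cd(\nu_1,\nu_2)^{1/2}$. Since $\mathbf{curl}\,[\![\mathbf y]\!]=\mathcal P[\![\mathbf M]\!]$, the first estimate follows from Theorem 3.3 and the Poincaré–Friedrichs inequality. By the triangle inequality, $|J_1^{1/2}-J_2^{1/2}|\le\|[\![\mathbf y]\!]\|_2$, which implies the second. ∎

## Appendix

*Proof of Lemma* 5.1. Let $\ell=\mu'/(6\mu)$, evaluated at $\tau+s$, and let $w=f-7g$. In the variable $s$, system (5.3) becomes

$$
f_s=\ell w,\qquad g_s=-\frac{4g}{3s}+\ell w.\tag{A.1}
$$

By (2.1) and (2.2), $|\ell^{(j)}|\le C\varsigma^{-3/2-j}$ for $j\le2$, and $|\ell_\theta|\le C\varsigma^{-3/2}$.

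We first impose $f=1$ and $g=0$ at $s=0$. This leads to the Volterra equation

$$
w(s)=1+\int_0^s\big(1-7(s'/s)^{4/3}\big)\,\ell(\tau+s')\,w(s')\,ds' .
$$

Its kernel is dominated by a fixed integrable function of $s'$. It therefore has a unique bounded solution, which is $C^2$ in $\tau$ and $C^1$ in $\theta$. Gronwall's lemma gives

$$
|\partial_\tau^jw|+|\partial_\tau^jf|\le C(1+\tau)^{-j}\quad(j=0,1,2),\qquad|w_\theta|+|f_\theta|\le C.\tag{A.2}
$$

The same bounds hold for the limit $f(\tau,\infty)$.

The ratio $\rho=\psi/\phi$ tends to one as $q\to0$. By (5.3), it solves

$$
q\rho_q=\tfrac43-\rho-\frac{qb_q}{b}\,\rho\,(\tfrac43\rho-1).
$$

Since $L^{-2}\le qb_q/b\le L^2$, the right-hand side is positive near $\rho=3/4$ and negative near $\rho=4/3$. Hence $\rho$ stays in a compact subinterval of $(3/4,4/3)$ depending only on $L$, while $\phi$ increases and remains positive. This means that $f>0$ and $7|g|\le(1-c)f$. Consequently $|f_s|\le2|\ell|f$, and so $c\le f\le C$.

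We now divide the solution by $f(\tau,\infty)$. This preserves (A.2) and gives $c\le f\pm7g\le C$, together with

$$
f(s)=1-\int_s^\infty\ell w\,ds',\qquad g(s)=\int_0^s(s'/s)^{4/3}\,\ell w\,ds'.\tag{A.3}
$$

Let $\partial$ be the identity or one of $\partial_\tau$, $\partial_\tau^2$, $\partial_\theta$. Note that $1+\tau+s'\ge(s'/s)\varsigma$ for $s'\le s$. For $\gamma\in\{3/2,2\}$ and $B$ independent of $s$, (A.1) and (A.3) therefore yield

$$
|\partial(\ell w)|\le B\varsigma^{-\gamma}\quad\Longrightarrow\quad\varsigma^{-1}|\partial Y|+s^{-1}|\partial g|+|\partial Y_s|\le CB\varsigma^{-\gamma}.\tag{A.4}
$$

By (A.2), we may apply (A.4) with $\gamma=3/2$. This proves the bounds on $Y$, $Y_s$, and $Y_\theta$. The bound on $sY_{ss}$ follows by differentiating (A.1). We also obtain $|\partial_\tau^jw|\le C(1+\tau)^{-j}\varsigma^{-1/2}$ for $j=1,2$. With this improvement, Leibniz's rule gives

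$$
|\partial_\tau^j(\ell w)|\le C(1+\tau)^{1/2-j}\varsigma^{-2},\qquad j=1,2 .
$$

A second application of (A.4), now with $\gamma=2$, proves (5.5). ∎

## REFERENCES

[1] G. S. Alberti and M. Santacesaria, *Calderón's inverse problem with a finite number of measurements*, Forum Math. Sigma, 7 (2019), e35.

[2] G. Alessandrini, *Stable determination of conductivity by boundary measurements*, Appl. Anal., 27 (1988), pp. 153–172.

[3] L. Bers, *Mathematical Aspects of Subsonic and Transonic Gas Dynamics*, Wiley, New York, 1958.

[4] C. I. Cârstea, A. Feizmohammadi, Y. Kian, K. Krupchyk, and G. Uhlmann, *The Calderón inverse problem for isotropic quasilinear conductivities*, Adv. Math., 391 (2021), 107956.

[5] B. Gleich and J. Weizenecker, *Tomographic imaging using the nonlinear response of magnetic particles*, Nature, 435 (2005), pp. 1214–1217.

[6] R. Gorenflo and S. Vessella, *Abel Integral Equations*, Lecture Notes in Math. 1461, Springer, Berlin, 1991.

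[7] B. Kaltenbacher, M. Kaltenbacher, and S. Reitzinger, *Identification of nonlinear B-H curves based on magnetic field computations and multigrid methods for ill-posed problems*, Eur. J. Appl. Math., 14 (2003), pp. 15–38.

[8] T. Kluth, B. Jin, and G. Li, *On the degree of ill-posedness of multi-dimensional magnetic particle imaging*, Inverse Problems, 34 (2018), 095006.

[9] P. D. Lax, *A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations*, Comm. Pure Appl. Math., 9 (1956), pp. 747–766.

[10] T. Liimatainen and R. Wu, *Calderón problem for the quasilinear conductivity equation in dimension 2*, preprint, arXiv:2309.11047, 2023.

[11] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems, 17 (2001), pp. 1435–1444.

[12] T. März and A. Weinmann, *Model-based reconstruction for magnetic particle imaging in 2D and 3D*, Inverse Probl. Imaging, 10 (2016), pp. 1087–1110.

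[13] OpenAI, *Nonuniqueness for bounded measurable scalar conductivities in three dimensions*, preprint, github.com/openai/math, 2026.

[14] G. Piscitelli, V. Mottola, and A. Tamburrino, *Monotonicity principle and "p-Laplace signature" for tomography in nonlinear elliptic inverse problems*, preprint, arXiv:2608.23085, 2026.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[16] J. Sylvester and G. Uhlmann, *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math. (2), 125 (1987), pp. 153–169.

[17] J. Weizenecker, B. Gleich, and J. Borgert, *Magnetic particle imaging using a field free line*, J. Phys. D, 41 (2008), 105009.

[18] R. Wu and T. Zhou, *Partial data Calderón problem for quasilinear conductivities in dimension 2*, preprint, arXiv:2607.17126, 2026.

[19] I. Yousept, *Optimal control of quasilinear $\mathbf H(\mathbf{curl})$-elliptic partial differential equations in magnetostatic field problems*, SIAM J. Control Optim., 51 (2013), pp. 3624–3651.

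[20] *The anisotropic Calderón problem for quasilinear elliptic equations with local data*, preprint, arXiv:2612.50962.
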